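# Spurious point sources from minimal Gibbs free energy in log-normal imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Information field theory images diffuse emission with log-normal fields, whose posterior can be approximated by the Gaussian of minimal Gibbs free energy. We determine which image this produces when the noise level $\sigma$ of a fixed set of $r$ measurements tends to zero. We assume a field on the $n$-dimensional torus with a given spectrum $P(k)\sim a|k|^{-\beta}$, $n<\beta<n+4$, continuous response functions of which some linear combination is strictly positive, and Gaussian or Poisson noise. Whatever continuous sky generated the data, the intensity reconstructed by global minimizers collapses into at most $r$ point sources. Their positions and fluxes solve a non-convex sparse deconvolution problem with exponent $p=n/(n+\beta)$. Their widths shrink as $\sigma^{n/(\beta^2-n^2)}$, and the reported uncertainty on them vanishes. We obtain the exact leading term of the minimal free energy, which diverges as $\sigma^{-p}$, and for $n=1$, $\beta=2$ the source profile in closed form. One precise measurement of the total flux thus yields a star, although the exact posterior mean is constant.

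## I. Introduction

### A. Imaging of diffuse emission

A diffuse intensity is often modeled as $e^{\varphi}$, with $\varphi$ a correlated Gaussian field. The posterior is then not Gaussian. In information field theory (IFT) it can be replaced by the Gaussian that minimizes the Gibbs free energy, which is the same as Gaussian variational inference [1, 2].

Enßlin and Knollmüller [1] wrote down this free energy for log-normal (LN) and Poisson log-normal (PLN) imaging with a general response. It contains the exponential $e^{D_{xy}}$ of every element of the uncertainty covariance $D$. These elements cannot be stored, so they substituted an expression in the diagonal of $D$. Here we ask which image one would get if the exact term could be afforded.

For a finite set of precise data, the answer is a star field. The data confine $\varphi$ to a curved surface. A Gaussian can stay near that surface only by shrinking along it, and so it gives up entropy in modes that were never measured. We will find that this cost per volume grows like the intensity to the power $n/\beta<1$. Since the cost is concave, it pays to collect the flux in a few spots, even against a prior that asks for smoothness.

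### B. Previous works

Optimal Gaussian approximations on function spaces were studied in Ref. [3]. The closest result on their small noise limit is due to Lu, Stuart, and Weber [4]. They treat finite dimensions and isolated, non-degenerate likelihood maxima, and recover the Laplace approximation at one of these maxima. Further guarantees concern growing amounts of data [5, 6], or symmetric posteriors under additional conditions such as log-concavity [7]. None covers an infinite-dimensional posterior that concentrates on a curved surface.

Variational estimates are known to be biased towards regions where the bound is tight [8], and factorized approximations can break symmetries spuriously [9]. Our Gaussian is not factorized: its covariance is arbitrary. Law et al. [10] applied Gaussian variational inference to the PLN model for aggregated counts. They found poor calibration and attributed it to an additional bound they had used. The collapse shown here needs no such additional approximation, and we are not aware of an earlier description of it.

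Our tools are adaptive dyadic partitions [11], phase space counting of eigenvalues [12], concentration compactness [13], and a convexity argument in the spirit of Kempf and Ness [14].

### C. Structure of this work

Sect. II specifies the model and its free energy. Sect. III states the result, and Sect. IV prepares its proof. Matching lower and upper bounds are derived in Sects. V and VI. The main text treats the LN case, and Appendix A gives the changes for the PLN case. Sect. VII contains examples and Sect. VIII our conclusions. Appendices B and C supply technical estimates.

## II. Information field theory

### A. Field knowledge

We make three assumptions.

**i. Prior.** The real field $\varphi$ on $\Omega=\mathbb R^n/\mathbb Z^n$ has the prior $\mathcal G(\varphi,\Phi)$, a zero mean Gaussian. Its covariance $\Phi$ is diagonal in Fourier space, with an even, positive spectrum such that
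$$|k|^\beta P(k)\to a\in(0,\infty),\qquad n<\beta<n+4 .$$
We write $\|v\|_\Phi^2=v^\dagger\Phi^{-1}v$.

**ii. Response.** The instrument measures $Re^\varphi=\int dx\,R(x)e^{\varphi(x)}\in\mathbb R^r$. The components $R_i(x)$ are continuous and linearly independent, and $\lambda\cdot R(x)\ge1$ on $\Omega$ for some $\lambda\in\mathbb R^r$. In the LN case the $R_i$ may change sign, so an interferometer that also measures the total flux is included.

**iii. Data.** As $\sigma\to0$, the data $d_\sigma$ converge to $d=Re^{\varphi_0}$ for some continuous $\varphi_0$.

### B. Measurements

Let $\psi(u)=u-1-\ln u$. Up to constants, the two likelihood Hamiltonians are
$$\mathcal H_{\rm LN}=\frac{|Re^\varphi-d_\sigma|^2}{2\sigma^2},\qquad 
\mathcal H_{\rm PLN}=\frac1{\sigma^2}\sum_i d_{\sigma i}\,\psi\!\left(\frac{(Re^\varphi)_i}{d_{\sigma i}}\right).$$
In the PLN case we require $R_i\ge0$. The exposure is $\sigma^{-2}$, the counts are $\sigma^{-2}d_\sigma$, and there is no background. We then equip the data space with the norm $|v|^2=\sum_iv_i^2/d_i$. Scalar products and orthonormal components refer to this norm.

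### C. Gibbs free energy

A Gaussian $\mathcal G(\varphi-m,D)$ has finite free energy only if $\|m\|_\Phi<\infty$ and $D=\Phi^{1/2}K\Phi^{1/2}$, with $K$ positive and invertible and $K-1$ Hilbert–Schmidt. This is the Feldman–Hájek theorem (see [3]). At unit temperature,
$$G=\tfrac12\|m\|_\Phi^2+\tfrac12{\rm Tr}\,\psi(K)+U,\qquad U=\langle\mathcal H\rangle_{\mathcal G(\varphi-m,D)} .\tag{1}$$
The reconstructed intensity is
$$s=\langle e^\varphi\rangle=e^{m+\widehat D/2},\qquad \widehat D_x=D_{xx}.$$
Expanding the $e^{D_{xy}}$ term gives
$$U_{\rm LN}=\frac{|Rs-d_\sigma|^2+\sum_{l\ge1}V_l}{2\sigma^2},\qquad 
V_l=\frac1{l!}\iint dx\,dy\,R(x)\!\cdot\!R(y)\,s_xs_yD_{xy}^l .\tag{2}$$
Every $V_l$ is non-negative, being the squared norm of the $l$-th Wiener chaos component of $Re^\varphi$.

For a function $w$, let $A_w=\Phi^{1/2}w\,\Phi^{1/2}$, where $w$ acts by multiplication. With $\|\cdot\|_2$ the Hilbert–Schmidt norm,
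$$V_2=\tfrac12\sum_i\|K^{1/2}A_{R_is}K^{1/2}\|_2^2 .$$

## III. The point source limit

### A. Catalogs and profiles

We use the exponents
$$\gamma=\frac n\beta,\qquad p=\frac n{n+\beta}<\frac12,\qquad H=\frac{\beta-n}2\in(0,2).$$
A *catalog* is a finite or countable list of fluxes $F_j>0$ and positions $x_j$ that explains the data, $\sum_jF_jR(x_j)=d$. Define
$$\mathcal M(d)=\inf_{\rm catalogs}\ \sum_j\big(F_j|R(x_j)|\big)^p .\tag{3}$$

Source shapes are described by functions $h$ on $\mathbb R^n$. Fix an integer $q>\beta/2$, let $\Delta_z^q$ be the $q$-th difference with step $z$, and set
$$[h]^2=c_q\iint dy\,dz\,\frac{|\Delta_z^qh(y)|^2}{|z|^{n+\beta}} .$$
The constant $c_q$ is chosen such that $[h]^2=\int|k|^\beta|h_k|^2dk/(2\pi)^n$ for square integrable $h$ with Fourier transform $h_k$.

A *profile* is a continuous $h$ that is bounded above and has $[h]<\infty$ and $|h(y)|=O(|y|^H)$ at infinity. Its energy is
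$$\mathcal E(h)=\tfrac12[h]^2+c\int e^{\gamma h},\qquad 
c=\frac{\omega_n}{(2\pi)^n}\,\frac{B(\gamma,1-\gamma/2)}{2+\gamma}.\tag{4}$$
Here $\omega_n$ is the volume of the unit ball and $B$ is the beta function. Let $E_*$ be the infimum of $\mathcal E$ over profiles with $\int e^h=1$. It depends only on $n$ and $\beta$.

### B. Result

**Theorem.** *Assume i–iii, with the LN or the PLN likelihood.*

*(a) We have $0<E_*\mathcal M(d)<\infty$ and, as $\sigma\to0$,*
$$\inf G=(1+o(1))\,E_*\,\mathcal M(d)\,\sigma^{-p}.$$
*The smallest Kullback–Leibler divergence of a Gaussian from the posterior has the same asymptotics.*

*(b) Take any Gaussians with $G\le(1+o(1))\inf G$ along a sequence $\sigma\to0$. Along a subsequence, both $s$ and $e^m$ converge weakly to*
$$\sum_{j=1}^JF_j\,\delta(x-x_j),\qquad J\le r,$$
*where $(F_j,x_j)_j$ is a catalog that attains the infimum in Eq. (3).*

*(c) Let $\ell_j=\big[a\,(F_j|R(x_j)|/\sigma)^p\big]^{-1/(\beta-n)}$. There are points $x_j^\sigma\to x_j$ and profiles $h_j^*$ attaining $E_*$ such that, along this subsequence and locally uniformly in $y$,*
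$$\ell_j^{\,n}\,s(x_j^\sigma+\ell_jy)\to F_je^{h_j^*(y)},\qquad \widehat D(x_j^\sigma+\ell_jy)\to0 .$$

The exact posterior shows no such collapse. If field and data are drawn from the model, the expectation of $\sup_x\langle e^{\varphi(x)}\rangle_{(\varphi|d_\sigma)}$ is at most the prior expectation of $\sup_xe^{\varphi(x)}$. The latter is finite by Fernique's theorem and does not depend on $\sigma$.

## IV. The building blocks

### A. Scales

Constants $C$ never depend on $\sigma$. We introduce an energy, a length, and a wavenumber,
$$\Lambda=\sigma^{-p},\qquad \ell=(a\Lambda)^{-1/2H},\qquad \kappa=\Lambda^{1/n}/\ell .$$
They satisfy
$$a\kappa^{-\beta}=\sigma\ell^n,\qquad(\kappa\ell)^n=\Lambda\to\infty .\tag{5}$$
For $w\ge0$, let $\mathcal N_w(t)$ be the number of eigenvalues of $A_w/\sigma$ above $t$.

### B. Cost of a mode

A mode whose variance is reduced by a factor $u$ pays in entropy and gains in $V_2$. The best compromise costs
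$$f(t)=\min_{u>0}\left[\tfrac12\psi(u)+\tfrac14t^2u^2\right].$$
The minimizer $u(t)\le1$ solves $t^2u^2=1-u$. Hence $f=-\frac12\ln u-\frac14(1-u)$ and
$$0\le f'(t)=tu^2/2\le\min(t,1/t).$$
Substituting $t=\sqrt{1-u}/u$ gives
$$\int_0^\infty dt\,f'(t)\,t^{-\gamma}=\int_0^1du\left(\frac1{2u}-\frac14\right)\frac{u^\gamma}{(1-u)^{\gamma/2}}=\frac{B(\gamma,1-\gamma/2)}{2+\gamma}.$$
It follows that
$$\int\frac{d\xi}{(2\pi)^n}\,f(b|\xi|^{-\beta})=c\,b^\gamma\qquad(b>0).\tag{6}$$

Correlations between modes cannot lower this cost, even for a response of varying sign. Let $T_1,\dots,T_r$ be real diagonal matrices and $T=(\sum_iT_i^2)^{1/2}$. Then every positive definite $S$ obeys
$$\tfrac12{\rm Tr}\,\psi(S)+\tfrac14\sum_i\|S^{1/2}T_iS^{1/2}\|_2^2\ \ge\ {\rm Tr}f(T).\tag{7}$$
To see this, put $S_0=u(T)$, $S=S_0^{1/2}e^XS_0^{1/2}$, and $L_i=S_0T_i$. In the eigenbasis of $X$, the inequality $e^x\ge1+x$ yields
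$${\rm Tr}\,S\ge{\rm Tr}\,S_0(1+X),\qquad {\rm Tr}(L_ie^XL_ie^X)\ge{\rm Tr}\,L_i^2(1+2X).$$
Moreover, $\ln\det S=\ln\det S_0+{\rm Tr}X$. The terms linear in $X$ add up to $\frac12{\rm Tr}\,X(S_0-1+S_0^2T^2)=0$, and the others to ${\rm Tr}f(T)$.

We will also use that $-Y\le X\le Y$ implies $\|X\|_2\le\|Y\|_2$, as is seen in the eigenbasis of $X$.

### C. Cost of a source

Write a profile of flux $\int e^h=M$ as $h(y)=h_1(y/t)+\ln(Mt^{-n})$ with $t=M^{-p/2H}$. Then $\int e^{h_1}=1$, and both terms of Eq. (4) scale by $M^p$. Thus
$$\inf\Big\{\mathcal E(h):\int e^h=M\Big\}=E_*M^p .\tag{8}$$

Throughout, $\chi$ is a smooth function with $0\le\chi\le1$ that equals one for $|y|\le1$ and zero for $|y|\ge2$. We also set $\Gamma=(n+2)/\gamma$. The profile $-\Gamma\sum_{i\ge0}(1-\chi(2^{-i}y))$ has finite energy and flux, because $[\chi(2^{-i}\cdot)]=2^{-Hi}[\chi]$. Hence $E_*<\infty$.

### D. Cost of a catalog

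The vector $d$ lies in the interior of the convex cone generated by the $R(x)$. Otherwise some $\lambda'\ne0$ would have $\lambda'\cdot R(x)\ge0$ everywhere and $\lambda'\cdot d\le0$. This forces $\lambda'\cdot R(x)\equiv0$, contradicting ii.

Consequently, all vectors near $d$ are positive combinations, with bounded coefficients, of one finite spanning set of vectors $R(x)$. In particular, $|d|^p\le\mathcal M(d)<\infty$.

Given any catalog, we can write
$$d=(1-\eta)\sum_{j\le J}F_jR(x_j)+\eta\,d',$$
where $d'$ is near $d$ once $J$ is large. Representing $d'$ in the spanning set costs $O(\eta^p)$, and merging equal positions lowers the cost. Thus $\mathcal M(d)$ is approached by *finite catalogs with distinct positions whose $R(x_j)$ span $\mathbb R^r$*.

In a catalog that attains $\mathcal M(d)$, the $R(x_j)$ are linearly independent. Indeed, a linear relation would let us vary the fluxes in two opposite directions, and by strict concavity one of them would lower the cost. Such a catalog therefore has at most $r$ entries.

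## V. Lower bound

Consider Gaussians with $G\le C\Lambda$. We show that along a subsequence there are a catalog $(F_j,x_j)_j$ and profiles $h_j$ with $\int e^{h_j}=F_j$ that describe $s$, and that
$$\liminf G/\Lambda\ \ge\ \sum_j\mathcal E\big(h_j+\ln|R(x_j)|\big).\tag{9}$$

### A. Basic estimates

Eqs. (1) and (2) imply
$$Rs\to d,\qquad U\ge(1-o(1))\frac{V_2}{2\sigma^2}-o(\Lambda).\tag{10}$$
We use nothing else about the likelihood in this section.

By ii, $\int s\le C$ and $0\le A_s\le A_{(\lambda\cdot R)s}$. Together with $u\le2+2\psi(u)$, this gives
$$\|m\|_\Phi^2,\ \ {\rm Tr}\,\psi(K),\ \ \|K\|,\ \ \sigma^{-2}\|K^{1/2}A_sK^{1/2}\|_2^2\ \le\ C\Lambda .\tag{11}$$

Let $\alpha_1\ge\alpha_2\ge\dots$ be the eigenvalues of $A_s$, and let $u_i$ be the diagonal elements of $K$ in that eigenbasis. By Jensen's inequality and Eq. (11),
$$\sum_i\psi(u_i)\le C\Lambda,\qquad\sum_i\alpha_i^2u_i^2\le C\sigma^2\Lambda .$$
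Hence $\sum_if(\alpha_i/\sigma)\le C\Lambda$, and
$$\mathcal N_s(1)\le C\Lambda .\tag{12}$$

The Fourier diagonal of $A_s$ is $P(k)\int s$. Ky Fan's maximum principle therefore gives $\sum_{i>N}\alpha_i\le CN^{1-1/\gamma}$, and thus $\alpha_N\le CN^{-1/\gamma}$.

We split $\int s\widehat D=\sum_i\alpha_iu_i$ at $N=\lceil\Lambda\rceil$. Using Cauchy–Schwarz below $N$ and $u_i\le2+2\psi(u_i)$ above it,
$$0\le\int(s-e^m)\le\tfrac12\int s\widehat D\le C\sigma\Lambda+C\Lambda^{1-1/\gamma}\to0 .\tag{13}$$

### B. Absence of diffuse flux

Fix $\epsilon>0$, and let $\mu$ be the measure with density $e^m$ restricted to $\{e^m\le\epsilon\ell^{-n}\}$. Call a dyadic cube $Q$ of side $\rho\le1/4$ *heavy* if
$$\mu(Q)\ge C_0\,\sigma\rho^{-2H}.$$

Take cubes of one generation whose indices agree modulo four. Choose rescaled bumps $v_Q$ that equal one on $Q$ and are supported in the tripled cube. Their supports are disjoint. Interpolation between the Sobolev norms of orders $0$ and $q$ gives
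$$\Big\|\sum_Q c_Qv_Q\Big\|_\Phi^2\le C\rho^{-2H}\sum_Q c_Q^2 .$$
For large $C_0$, the bumps of heavy cubes thus span a space on which $\int sv^2>\sigma\|v\|_\Phi^2$. By Eq. (12) and the min-max principle, each generation has at most $C\Lambda$ heavy cubes.

A heavy cube must have $\epsilon\ell^{-n}\rho^n\ge C_0\sigma\rho^{-2H}$. By Eq. (5), this means $\rho\ge\epsilon^{-1/\beta}/(C\kappa)$.

The maximal non-heavy cubes partition $\Omega$. Each of them has side $1/4$ or a heavy parent. Summing the resulting geometric series over the generations,
$$\mu(\Omega)\le C\sigma+C\Lambda\sigma\,(\epsilon^{1/\beta}\kappa)^{2H}\le C\sigma+C\epsilon^{1-\gamma}.\tag{14}$$

### C. Source extraction

Set $h(y)=m(\ell y)+n\ln\ell$. Since $0<H<2$,
$$\sum_kP(k)\min(1,|k||z|)^4\le C|z|^{2H}.$$
Cauchy–Schwarz and Eq. (11) then give
$$|h(y+z)+h(y-z)-2h(y)|\le C|z|^H .\tag{15}$$
This has three consequences.

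1. Averaging over $|z|\le1$ and applying Jensen's inequality gives $e^{h(y)}\le C\int_{|z|\le1}e^{h(y+z)}dz\le C$. So $h$ is bounded above, and $\{e^h>\epsilon\}$ is covered, within one period, by at most $C/\epsilon$ balls of radius two centered in this set.

2. If $e^{h(y)}>\epsilon$, the upper bound and Eq. (15) give $|h(y+z)|\le C_\epsilon(1+|z|)^H$.

3. Iterating $h(y+z)-h(y)=\frac12[h(y+2z)-h(y)]+O(|z|^H)$ until the step has unit length shows that $h$ is equicontinuous wherever it is locally bounded.

Collect the centers for $\epsilon=1,\frac12,\frac13,\dots$ Pass to a diagonal subsequence along which every mutual distance stays bounded or diverges, and keep one center from each cluster. By the Arzelà–Ascoli theorem, a further subsequence has points $x_j^\sigma\to x_j$, with mutual distances $\gg\ell$, such that
$$m(x_j^\sigma+\ell y)+n\ln\ell\to h_j(y)$$
locally uniformly. Put $F_j=\int e^{h_j}$.

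By Eq. (14), all but $C\epsilon^{1-\gamma}+o(1)$ of the flux of $e^m$ lies within $O(\ell)$ of finitely many of these points. With Eq. (13), both $e^m$ and $s$ therefore converge weakly to $\sum_jF_j\delta(x-x_j)$. Since $Rs\to d$, this is a catalog.

The uncertainty vanishes at the sources. Near $x_j^\sigma$ we have $s\ge\ell^{-n}/C$. By Eq. (13), the function $\delta(y)=\widehat D(x_j^\sigma+\ell y)^{1/2}$ thus tends to zero in $L^2_{\rm loc}$. Since $D\le C\Lambda\Phi$, the argument for Eq. (15) also gives
$$\delta(y)\le\tfrac12[\delta(y+z)+\delta(y-z)]+C|z|^H .$$
Averaging over a small ball of $z$ shows that, locally uniformly,
$$\widehat D(x_j^\sigma+\ell y)\to0,\qquad\ell^ns(x_j^\sigma+\ell y)\to e^{h_j(y)} .\tag{16}$$

### D. Prior cost

Given $\eta>0$, we have $1/P(k)\ge(1-\eta)|k|^\beta/a$ outside a finite set of modes. These finitely many modes contribute $O(\Lambda^{1/2}\ell^q)=o(1)$ to $\Delta_z^qh$ for bounded $z$.

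For the other modes, $\sum_k|k|^\beta|m_k|^2$ equals the double integral defining $[m]^2$, with $y$ running over $\Omega$. We restrict this integral to bounded $z$ and to disjoint neighborhoods of the centers, after rescaling by $\ell$. Fatou's lemma gives
$$\liminf\Lambda^{-1}\|m\|_\Phi^2\ge\sum_j[h_j]^2 .\tag{17}$$
In particular, the $h_j$ are profiles.

### E. Entropy cost

Fix a small $\eta>0$, finitely many centers, and a box of size $O(\ell)$ around each. Tile the boxes with cubes $Q$ of side $(1+\eta)\rho\ell$. Let $b_Q$ be the value of $R(x_j)e^{h_j}$ at the middle of $Q$. By Eq. (16), we can fix $\rho\le\eta$ so small that eventually
$$|\ell^nR(x)s(x)-b_Q|\le\eta|b_Q|\quad\text{on }Q .$$

**Wave packets.** Let $\chi_Q$ be a fixed smooth window, rescaled to be supported in $Q$. We choose it so that its square, periodized with period $\rho\ell$, equals $(\rho\ell)^{-n}$. The packets
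$$e_{Qk}=\chi_Q\,e^{ik\cdot x},\qquad k\in\frac{2\pi}{\rho\ell}\mathbb Z^n,\qquad\eta\le|k|/\kappa\le1/\eta,$$
are then exactly orthonormal. Pairing $\pm k$ turns them into real functions.

Let $Y_0$ be the operator with columns $(a|k|^{-\beta})^{1/2}\Phi^{-1/2}e_{Qk}$. Such a column differs from $e_{Qk}$, at the Fourier mode $l$, by
$$\Big(\sqrt{a|k|^{-\beta}/P(l)}-1\Big)\,(\chi_Q)_{l-k}.$$
The bracket tends to zero uniformly for $\ell|l-k|\le(\kappa\ell)^{1/2}$, and is always at most $C(1+\ell|l-k|)^{\beta/2}$. The Fourier coefficients of the window decay rapidly. The difference is therefore
$$o(1)\,\ell^{n/2}(1+\ell|l-k|)^{-n-1}.$$
Its sums over $k$ and over $l$ are $o(\ell^{n/2})$ and $o(\ell^{-n/2})$, respectively. By the Schur test, $Y_0^\dagger Y_0\to1$ in operator norm. Let $Y=Y_0(Y_0^\dagger Y_0)^{-1/2}$, which is an isometry.

Define the diagonal matrices $T_i={\rm diag}\big(b_{Qi}|k/\kappa|^{-\beta}\big)$ and $T={\rm diag}\big(|b_Q||k/\kappa|^{-\beta}\big)$. For fixed $\eta$, $T$ is bounded above and below by positive constants. By Eq. (5), we eventually have
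$$-2\eta T\le\frac{Y^\dagger A_{R_is}Y}{\sigma}-T_i\le2\eta T,\qquad T\le C\,\frac{Y^\dagger A_sY}\sigma ,\tag{18}$$
with $C$ independent of $\eta$.

**Compression.** Put $S=(Y^\dagger K^{-1}Y)^{-1}$ and $Z=K^{-1/2}YS^{1/2}$. Then $Z$ is an isometry, $Z^\dagger KZ=S$, and
$$Z^\dagger K^{1/2}AK^{1/2}Z=S^{1/2}Y^\dagger AYS^{1/2}$$
for every $A$. Compression by $Z$ does not increase Hilbert–Schmidt norms. By convexity and $\psi\ge0$, it does not increase ${\rm Tr}\,\psi$ either.

Eqs. (11) and (18) now give $\|S^{1/2}TS^{1/2}\|_2^2\le C\Lambda$. Replacing $Y^\dagger A_{R_is}Y/\sigma$ by $T_i$ therefore causes an error of at most $C\eta\Lambda$. With Eq. (7),
$$\tfrac12{\rm Tr}\,\psi(K)+\frac{V_2}{2\sigma^2}\ \ge\ {\rm Tr}f(T)-C\eta\Lambda .$$
The trace is a Riemann sum,
$$\Lambda^{-1}{\rm Tr}f(T)\to\sum_Q\rho^n\int_{\eta<|\xi|<1/\eta}\frac{d\xi}{(2\pi)^n}\,f(|b_Q||\xi|^{-\beta}).$$
Let $\eta\to0$, and then enlarge the boxes and the set of centers. By Eq. (6), the bound becomes $c\sum_j\int(|R(x_j)|e^{h_j})^\gamma$. Together with Eqs. (10) and (17), this proves Eq. (9).

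## VI. Upper bound

Take a finite catalog with distinct positions whose $R(x_j)$ span $\mathbb R^r$. Take finite energy profiles with $\int e^{h_j}=F_j$. We show that
$$\limsup\Lambda^{-1}\inf G\ \le\ \sum_j\mathcal E\big(h_j+\ln|R(x_j)|\big).\tag{19}$$

### A. Intensity

Fix a large integer $I$. We write $o_I(1)$ for quantities that vanish as $I\to\infty$, a limit taken after $\sigma\to0$.

By Appendix C, there are compactly supported functions $\tilde h_j\le\max(h_j,0)$ that equal $h_j$ for $|y|\le2^{I+1}$ and have $[\tilde h_j-h_j]=o_I(1)$.

Choose $\rho_0$ such that the balls of radius $2\rho_0$ around the $x_j$ are disjoint and do not wrap around $\Omega$. Let $I'$ be the largest integer with $2^{I'+1}\ell\le\rho_0$. To lower the intensity between the sources, we use the staircase
$$\Xi(y)=I\chi(2^{-I}y)+\sum_{i=I}^{I'}\chi(2^{-i}y),\qquad[\Xi]\le CI\,2^{-HI},$$
and define
$$g(x)=-n\ln\ell-\Gamma(I'+1)+\sum_j(\tilde h_j+\Gamma\,\Xi)\Big(\frac{x-x_j}\ell\Big).$$
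With $y=(x-x_j)/\ell$, this has the following properties:

- $\ell^ne^g\le e^{h_j}$ for $|y|\le2^{I+1}$, with equality for $|y|\le2^I$.
- $\ell^ne^g\le Ce^{-\Gamma i}$ for $2^i\le|y|\le2^{i+1}$ and $I<i\le I'$.
- On the rest of $\Omega$, the last bound holds with $i=I'+1$.

Hence $e^g$ converges weakly to $\sum_jF_j'\delta(x-x_j)$ with $F_j'=F_j+o_I(1)$.

To fit the data exactly, we set $s=e^{g+\sum_j\theta_j\zeta_j}$. Here the $\zeta_j$ are smooth, have disjoint supports, and equal one within $\rho_0$ of $x_j$. The map $\theta\mapsto Rs$ converges locally in $C^1$ to the submersion $\theta\mapsto\sum_jF_j'e^{\theta_j}R(x_j)$. By the implicit function theorem we can achieve $Rs=d_\sigma$ with $\theta_j\to\ln(F_j/F_j')=o_I(1)$.

For the prior cost, we use $1/P\le(1+\eta)|k|^\beta/a+C_\eta$ and $\sup|g|=O(\ln\Lambda)$. In the double integral for $[g]^2$, steps $|z|\le\rho_0/q$ never connect two sources. Longer steps contribute $O(\ln^2\Lambda)$. Therefore
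$$\limsup\Lambda^{-1}\|\ln s\|_\Phi^2\le\sum_j[h_j]^2+o_I(1).\tag{20}$$

### B. Mode count

The weight $w=|R(x)|s(x)$ is bounded by $w_0+\sum_{i=I+1}^{I'+1}w_i$. The core is
$$w_0=\ell^{-n}\sum_j\nu_j\Big(\frac{x-x_j}\ell\Big),\qquad\nu_j=(1+o_I(1))\,|R(x_j)|\,e^{h_j}\chi(2^{-I-1}\cdot).$$
Each tail $w_i$ is at most $C\ell^{-n}e^{-\Gamma i}$ and is supported in a fixed number of balls of radius $C2^i\ell$. Weyl's inequality gives
$$\mathcal N_w(t)\le\mathcal N_{w_0}\big((1-2^{-I})t\big)+\sum_{i>I}\mathcal N_{w_i}(2^{-i}t).$$
By Eq. (B1) and the choice of $\Gamma$, the last sum is at most
$$C2^{-I}\Lambda t^{-\gamma}+C\ln\Lambda\,\ln^n\!\big(2+1/(\sigma\ell t)\big).$$

We insert this into ${\rm Tr}f(A_w/\sigma)=\int_0^{C/\sigma}dt\,f'(t)\,\mathcal N_w(t)$. Since $f'\le\min(t,1/t)$, logarithmic terms contribute $o(\Lambda)$. For the core we use Eq. (B2), with Eq. (B1) as an integrable majorant. The result is
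$$\limsup\Lambda^{-1}{\rm Tr}f(A_w/\sigma)\le c\sum_j\int\big(|R(x_j)|e^{h_j}\big)^\gamma+o_I(1).\tag{21}$$

### C. Uncertainty covariance

Given $\eta>0$, choose $k_0$ with $\sum_{|k|>k_0}P(k)\le\eta$. Let $\Pi$ project onto the span of the modes $|k|\le k_0$ and the $r$ vectors $\Phi^{1/2}(R_is)$. We set
$$K_0=u(A_w/\sigma),\qquad K=(K_0^{-1}+\sigma^{-2}\Pi)^{-1}.$$
Then $K\le K_0\le1$ and $K\le\sigma^2+(1-\Pi)$. Consequently,
$$V_1=O(\sigma^2),\qquad |D_{xy}|\le2\eta\ \text{ for small }\sigma,$$
and
$${\rm Tr}\,\psi(K)\le{\rm Tr}\,\psi(K_0)+{\rm rank}(\Pi)\ln(1+\sigma^{-2}).$$
Since $0\le e^x-1-x\le\frac12e^{|x|}x^2$, we also have
$$\sum_{l\ge2}V_l\le\frac{e^{2\eta}}2\iint w_xw_yD_{xy}^2\le\frac{e^{2\eta}}2\,\|A_w^{1/2}K_0A_w^{1/2}\|_2^2 .\tag{22}$$
Any Gaussian with this covariance and the intensity $s$ thus has
$$\tfrac12{\rm Tr}\,\psi(K)+U\le e^{2\eta}\,{\rm Tr}f(A_w/\sigma)+o(\Lambda).\tag{23}$$

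### D. Mean field

To obtain the intensity $s$, we must take $m=\ln s-\widehat D/2$. It remains to check that $\widehat D$ is cheap.

Let $W=1-K$. Then $0\le W\le1$, and $\|W\|_2^2\le2\,{\rm Tr}\,\psi(K)\le C\Lambda$ for small $\sigma$, with $C$ independent of $\eta$. Up to a constant,
$$-\widehat D_x=\sum_{k,l}\sqrt{P(k)P(l)}\,W_{kl}\,e^{i(k-l)\cdot x}.$$
If $k-l=k'$, one of $|k|$ and $|l|$ is at least $|k'|/2$. Hence $\sum_{k-l=k'}P(k)P(l)\le CP(k')$. The bound improves to $C\eta P(k')$ if both $|k|$ and $|l|$ exceed $k_0$.

The entries of $W$ with $|k|\le k_0$ or $|l|\le k_0$ have a squared sum bounded independently of $\sigma$, because $\|W\|\le1$. Cauchy–Schwarz for each $k'$ now gives
$$\|\widehat D\|_\Phi^2\le C_\eta+C\eta\Lambda .$$
We combine this with Eqs. (20), (21), and (23). Letting $\sigma\to0$, $\eta\to0$, and $I\to\infty$, in this order, proves Eq. (19).

### E. Matching the bounds

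By Eq. (8) and Sect. IV D, the right side of Eq. (19) can be brought arbitrarily close to $E_*\mathcal M(d)$. Any sequence of near minimizers therefore has $G\le C\Lambda$. Along a subsequence,
$$E_*\mathcal M\ge\lim\frac G\Lambda\ge\sum_j\mathcal E\big(h_j+\ln|R(x_j)|\big)\ge E_*\sum_j\big(F_j|R(x_j)|\big)^p\ge E_*\mathcal M .$$
All these terms are thus equal. Every profile has positive energy, so $E_*>0$.

The catalog is optimal, and by Sect. IV D it has at most $r$ entries. Each $h_j+\ln|R(x_j)|$ attains the infimum in Eq. (8). Undoing the scaling of Sect. IV C turns Eq. (16) into statement (c).

Finally, $G$ and the Kullback–Leibler divergence from the posterior differ by the log-evidence, which is $O(\ln(1/\sigma))$ by Appendix C. This completes the proof. ∎

## VII. Examples

### A. Total flux

Let $R(x)=1$ and $d=1$. The posterior is translation invariant, so its mean intensity is constant. The optimal Gaussian instead puts all flux into one source.

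For $n=1$ and $\beta=2$, which includes the periodic Ornstein–Uhlenbeck prior, the profile can be calculated. Here $[h]^2=\int h'^2$ by the approximation of Appendix C, and
$$c=\frac2{5\pi}B\big(\tfrac12,\tfrac34\big)\approx0.305 .$$
A minimizer exists by the theorem. With a Lagrange multiplier $\mu$, it satisfies
$$h''=\tfrac c2e^{h/2}-\mu e^h,\qquad\tfrac12h'^2=c\,e^{h/2}-\mu e^h .$$
The second equation is the first integral. Its constant vanishes because all terms are integrable.

For $v=e^{-h/2}$, the two equations combine to $v''=c/4$. So $v$ is a parabola, and its normalization fixes it up to translation:
$$e^{h^*(y)}=\frac2{\pi y_*}\Big(1+\frac{y^2}{y_*^2}\Big)^{-2},\qquad 
y_*=\Big(\frac{32\pi}{c^2}\Big)^{1/3}\approx10.3,\qquad E_*=\frac{12\pi}{y_*}\approx3.67 .$$
The reconstruction is a star with a squared Lorentzian profile of width $y_*\sigma^{1/3}/a$. With $N$ detected photons, the width is proportional to $N^{-1/6}$. The star fits into the domain only for $\sigma\lesssim10^{-3}a^3$, so the effect can require very precise data.

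### B. Interferometer

If the total flux and a set of complex visibilities are measured with LN noise, $|R(x)|$ is constant. Eq. (3) then minimizes $\sum_jF_j^p$, a criterion that was proposed specifically for restoring star fields [15]. For $n=2$ and $\beta=4$, the exponent is $p=1/3$.

As a simple case, take $n=1$, $R(x)=(1,\cos2\pi x,\sin2\pi x)$, and the flat sky $\varphi_0=0$. The constraints are $\sum_jF_j=1$ and $\sum_jF_je^{2\pi ix_j}=0$. They force $F_j\le1/2$, and hence $\sum_jF_j^p\ge2^{1-p}$. Equality holds only for two equal sources at opposite points. A precise non-detection of structure is therefore imaged as a double star.

### C. Unknown spectrum

Suppose the spectrum is selected by minimal free energy from a fixed finite list of candidates satisfying i. The exponent $p$ decreases with $\beta$. For small $\sigma$, a candidate with the steepest slope therefore wins by a margin that grows as a power of $1/\sigma$, regardless of the sky. The exact log-evidences differ by at most $O(\ln(1/\sigma))$.

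The amplitude $a$ does not enter the leading term at all, since a change of the source widths compensates for it.

### D. Dropping the $e^{D_{xy}}$ term

For interferometry, Ref. [1] suggests replacing $D_{xy}$ in the exponent by zero. This removes all $V_l$ from Eq. (2).

Taking $K=1$ and an exact fit from Appendix C then gives a bounded free energy. Minimizers thus have bounded $\|m\|_\Phi$ and $\|K\|$, and their intensity is bounded uniformly in $\sigma$. The computational shortcut avoids the collapse from which the exact expression suffers.

## VIII. Conclusion

Under assumptions i–iii, minimizing the exact Gibbs free energy turns a model of diffuse emission into a sparse deconvolution method as the noise vanishes. It finds point sources in any continuous sky and reports vanishing uncertainty on them. The cause is the entropy that a Gaussian must give up on the curved set of fields fitting the data. A better representation of $D$, or a better optimizer, cannot remove it.

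The result is asymptotic and comes without a convergence rate. It concerns global minimizers in the continuum, a fixed finite number of measurements, and a spectrum that is given or selected from a finite list. It does not cover local minima or a joint Gaussian for field and spectrum. Nor does it cover schemes that prescribe the covariance, such as metric Gaussian variational inference [16]. Sect. VII D shows that departing from the exact free energy can be what keeps an image diffuse.

## Appendix A: Poisson log-normal model

Only Eqs. (10) and (23) depend on the likelihood. Let $X=Re^\varphi-d_\sigma$. We use two standard facts [17]:

- A second chaos variable $Z$ with $\langle|Z|^2\rangle=1$ obeys ${\rm Prob}(|Z|>t)\le Ce^{-t/C}$.
- Nelson's hypercontractivity gives $\langle|X|^4\rangle^{1/2}\le C\sum_{l\ge1}3^lV_l$ if $\langle X\rangle=0$.

### 1. Lower bound

Let $G\le C\Lambda$. Jensen's inequality for $\psi$ gives $Rs\to d$, and hence $\int s\le C$. Since $\|K\|\le C\Lambda$, we also have $\langle|X|^2\rangle\le Ce^{C\Lambda}$.

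For each $\eta>0$, convexity provides an $\epsilon>0$ such that, for small $\sigma$,
$$\sigma^2\mathcal H\ge\tfrac12(1-\eta)|X|^2\ \text{ if }|X|\le\epsilon,\qquad\sigma^2\mathcal H\ge|X|/C_\eta\ \text{ otherwise}.$$
Write $V_2^{1/2}=\langle X\cdot Z\rangle$ with a normalized second chaos variable $Z$. Splitting this expectation at $|X|=\epsilon$ and at $|Z|=\Lambda^{3/2}$,
$$V_2^{1/2}\le\Big(\frac{2\sigma^2U}{1-\eta}\Big)^{1/2}+C_\eta\,\sigma^2U\Lambda^{3/2}+Ce^{C\Lambda-\Lambda^{3/2}/C}.$$
The last two terms are $o(\sigma\Lambda^{1/2})$, because $p<1/2$ implies $\sigma\Lambda^2\to0$. This proves Eq. (10).

### 2. Upper bound

Taylor's theorem gives
$$\psi(u)\le\tfrac12(u-1)^2+|u-1|^3(1+u^{-3}).$$
For the Gaussian of Sect. VI, each $u=(Re^\varphi)_i/d_{\sigma i}$ is an average of $e^{\varphi-m-\widehat D/2}$ with respect to a probability measure on $\Omega$. Since $\widehat D\le2\eta$, Jensen's inequality gives $\langle u^{-12}\rangle\le C$.

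The estimate (22), applied with $3D$ in place of $D$, gives $\sum_l3^lV_l=O(\sigma^2\Lambda)$. By Hölder's inequality, the cubic term contributes at most
$$C\sigma^{-2}(\sigma^2\Lambda)^{3/2}=o(\Lambda)$$
to $U$. The quadratic term is $(1+o(1))\sum_lV_l/2\sigma^2$. Thus Eq. (23) remains valid.

## Appendix B: Eigenvalue counting

The operators $A_w$ and $w^{1/2}\Phi w^{1/2}$ have the same non-zero eigenvalues.

### 1. A rough bound

Let $0\le w\le b\ell^{-n}$ be supported in a ball of radius $L\ell$, with $\int w\le C$. Then
$$\mathcal N_w(t)\le C\Lambda L^n(b/t)^\gamma+C\ln^n\!\big(2+1/(\sigma t)\big).\tag{B1}$$

To prove this, split $\Phi$ at $|k|=\xi_0\kappa$. By Eq. (5), the high modes contribute an operator of norm at most $Cb\,\xi_0^{-\beta}$ to $w^{1/2}\Phi w^{1/2}/\sigma$. This is below $t/2$ for $\xi_0=C(b/t)^{1/\beta}$.

For the low modes, replace $e^{ik\cdot x}$ on the ball by its Taylor polynomial of degree below $l$. If $l\ge e^2L\xi_0\Lambda^{1/n}$, the error is at most $e^{-l}$. So the low mode part of $w^{1/2}\Phi^{1/2}$ lies within $Ce^{-l}$ of an operator of rank at most $l^n$. Requiring also $l\ge C\ln(2+1/(\sigma t))$ proves the claim.

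### 2. The sharp bound

Let $w_0=\ell^{-n}\sum_j\nu_j((x-x_j)/\ell)$, with finitely many distinct $x_j$ and continuous, compactly supported $\nu_j\ge0$. Then
$$\limsup\Lambda^{-1}\mathcal N_{w_0}(t)\le\frac{\omega_n}{(2\pi)^n}\,t^{-\gamma}\sum_j\int\nu_j^\gamma .\tag{B2}$$

Fix a small $\xi_0$. By the Taylor argument, the modes $|k|\le\xi_0\kappa$ produce $O(\xi_0^n\Lambda)+o(\Lambda)$ eigenvalues above $\xi_0$. The modes $|k|>\kappa/\xi_0$ contribute an operator of norm $O(\xi_0^\beta)$.

On the remaining modes we eventually have $P(k)\le\sigma\ell^n\,b(k/\kappa)$, with a smooth, compactly supported function $b$ obeying $0\le b(\xi)\le(1+\xi_0)|\xi|^{-\beta}$. By Poisson summation, $b(-i\nabla/\kappa)$ is a convolution with a kernel that decays rapidly on the scale $1/\kappa\ll\ell$. Writing the trace as a multiple integral, dominated convergence gives, for every integer $l\ge1$,
$$\Lambda^{-1}{\rm Tr}\big[\ell^nw_0\,b(-i\nabla/\kappa)\big]^l\to\sum_j\iint\frac{dy\,d\xi}{(2\pi)^n}\,\big[\nu_j(y)\,b(\xi)\big]^l .$$
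These operators are uniformly bounded. By polynomial approximation, their eigenvalue count above $t$, divided by $\Lambda$, is asymptotically at most the phase space volume of the sets $\{\nu_jb\ge t\}$. Weyl's inequality and the limit $\xi_0\to0$ yield Eq. (B2).

## Appendix C: Cut-offs and exact fits

### 1. Cutting off a profile

Let $h$ be a profile and $g=L^{-H}h(L\,\cdot)$ with $L\ge1$. Then $[g]=[h]$, and $g$ is locally bounded uniformly in $L$.

For a smooth, compactly supported probability density $\phi$, put
$$g_1=(-1)^q\int dz\,\phi(z)\,\Delta_z^qg .$$
By Cauchy–Schwarz and Minkowski's inequality, both $\|g_1\|_{L^2}$ and $[g_1]$ are at most $C[h]$. So $g_1$ is bounded in the Sobolev space of order $\beta/2$. The remainder $g-g_1$ is a convolution of $g$ with a fixed smooth, compactly supported kernel, and has locally bounded derivatives. Hence
$$[\chi(\cdot/L)h]=[\chi g]\le C .$$

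As $L\to\infty$, the $q$-th differences of $\chi(\cdot/L)h$ converge pointwise to those of $h$. They therefore converge weakly in the weighted $L^2$ space that defines $[\cdot]$. By Mazur's lemma, convex combinations with arbitrarily large $L$ converge strongly. These are the functions $\tilde h$ used in Sect. VI A.

### 2. Exact fits and the evidence

By ii, there are $r$ real Fourier modes $\zeta_i$ for which the vectors $R(e^{\varphi_0}\zeta_i)$ form a basis of $\mathbb R^r$. Suppose all other modes of $\varphi$ sum to a function that is uniformly close to the corresponding part of $\varphi_0$. By the inverse function theorem, the $r$ coefficients can then be tuned within a bounded set such that $Re^\varphi=d_\sigma$. Starting from a trigonometric polynomial, this gives exact fits with bounded $\|\varphi\|_\Phi$.

The prior has full support in the continuous functions, so the required closeness has positive probability. The $r$ coefficients are independent of the other modes, and a set of them with volume at least $\sigma^r/C$ has $\mathcal H\le1$. Therefore the evidence $\mathcal Z=\langle e^{-\mathcal H}\rangle_{\mathcal G(\varphi,\Phi)}$ satisfies
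$$\sigma^r/C\le\mathcal Z\le1 .$$

## References

[1] T. A. Enßlin and J. Knollmüller, *Correlated signal inference by free energy exploration*, arXiv:1612.08406.

[2] T. A. Enßlin and C. Weig, Phys. Rev. E **82**, 051112 (2010).

[3] F. J. Pinski, G. Simpson, A. M. Stuart, and H. Weber, SIAM J. Math. Anal. **47**, 4091 (2015).

[4] Y. Lu, A. Stuart, and H. Weber, *Gaussian approximations for probability measures on $\mathbb R^d$*, arXiv:1611.08642.

[5] A. Katsevich and P. Rigollet, Ann. Statist. **52**, 1384 (2024).

[6] S. Zu, J. Jia, and D. Meng, arXiv:2409.18415.

[7] C. C. Margossian and L. K. Saul, arXiv:2410.11067.

[8] R. E. Turner and M. Sahani, in *Bayesian Time Series Models* (Cambridge University Press, 2011).

[9] B. Ghorbani, H. Javadi, and A. Montanari, *An instability in variational inference for topic models*, Proc. ICML (2019).

[10] H. C. L. Law et al., *Variational learning on aggregate outputs with Gaussian processes*, arXiv:1805.08463.

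[11] M. Sh. Birman and M. Z. Solomyak, Math. USSR Sb. **2**, 295 (1967).

[12] H. Widom, Trans. Amer. Math. Soc. **109**, 278 (1963).

[13] P.-L. Lions, Ann. Inst. H. Poincaré Anal. Non Linéaire **1**, 109 (1984).

[14] G. Kempf and L. Ness, Lecture Notes in Math. **732**, 233 (1979).

[15] B. D. Jeffs and M. Gunsay, IEEE Trans. Image Process. **2**, 202 (1993).

[16] J. Knollmüller and T. A. Enßlin, arXiv:1901.11033.

[17] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Chaps. 5 and 6.
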